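# BaTCH: Balanced Trades and the Sharp Limit on Novelty in Synthetic Hypergraphs with Hyperlink Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic hypergraphs are meant to stand in for sensitive records, so they should look like real data without repeating the training data. We determine how far these two demands are compatible in the joint embedding model behind ReLaSH (Ma et al., 2026). Suppose that the numbers of training records, nodes and attributes are proportional, that the latent distribution is unknown and need not be smooth, and that hyperlinks contain about $s$ nodes. Call a release of $M$ records realistic if its joint law is close in total variation to that of $M$ real records. Under explicit conditions on the latent dimensions, we prove that the transition from generating to copying occurs at $M\asymp s^2$. Below this threshold, a new generator, BaTCH (Balanced Trades between Close Hyperlinks), gives a realistic release in which almost every hyperlink shares only a vanishing fraction of its nodes with any training hyperlink. Above it, the largest fraction of nodes that a realistic generator can be guaranteed to change has exact order $s/\sqrt M$. Generators that decode nodes independently fail as soon as $M\to\infty$. Finally, even for a known, smooth latent distribution, a realistic sparse release as large as the training set must consist almost entirely of exact copies of training hyperlinks.

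## 1 Introduction

A patient profile lists a few diagnoses out of thousands, together with measurements such as age and length of stay. A collection of profiles is a hypergraph with hyperlink attributes, and a main reason to synthesize one is to share it in place of the original. Wu et al. (2025) ask two things of such a release: it should follow the distribution of the observed hyperlinks, and it should avoid replicating them. Either demand is easy to meet alone. This paper asks how many records can be released while meeting both.

The ReLaSH framework of Ma et al. (2026) embeds each record in a latent space with attribute-only, shared and hyperlink-only blocks. It learns a generator in that space and decodes new embeddings through a likelihood model. Its theory splits the Kullback–Leibler error of one generated record into three terms. The parameter estimation term is shown to vanish after division by the ambient dimension, and the term for recovering the latent distribution is left open. Related decompositions appear in Wu et al. (2025), Hong et al. (2026) and Jiang et al. (2026). The analysis of ReLaSH does not treat the joint law of a release, and it examines novelty only through examples.

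Our criterion for realism comes from sample amplification (Axelrod et al., 2020; 2022), where copying is allowed. For fixed-dimensional parametric models, Awan & Cai (2020) show that sampling from a fitted model fails this criterion. Their work and that of Barber & Janson (2022) develop resampling given an approximately sufficient statistic. Zare Moayedi et al. (2026) study private releases of many Gaussian samples. In our setting the number of parameters is proportional to the sample size, and the sufficient statistic for a record's embedding depends on those parameters. Memorization is known to be necessary for some prediction tasks (Feldman, 2020; Brown et al., 2021), and Shah et al. (2025) examine the corresponding question for diffusion models. The preprint *Copying Up to Coincidence* (2026) prices novelty through the marginal law of one output. The obstruction found here is absent for one output and appears only in the joint law of many.

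Our main contributions are as follows.

1. We introduce BaTCH, which exchanges nodes between hyperlinks with nearby embeddings while nearly preserving a debiased estimate of the sufficient statistic. It releases $o(s^2)$ records that are both realistic and novel, and it never estimates the latent distribution.

2. We prove a converse for all generators. Together with BaTCH, it identifies the optimal novelty as $\min\{1,s/\sqrt M\}$, with no logarithmic gap. It also shows that independent decoding can give only a bounded number of realistic records.

3. We show that knowing a smooth latent distribution does not rescue a full-size release. When $s=n^{o(1)}$, with $n$ the number of nodes, all but $n^{1/2+o(1)}$ of its hyperlinks with two or more nodes must be exact copies.

Section 2 describes the task and BaTCH. Section 3 states the theorems, and Section 4 discusses their limits. Supporting results and all proofs are in the appendix.

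## 2 Generating Hypergraphs by Balanced Trades

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma$ for the sigmoid function. A hyperlink $e\subseteq[n]$ is identified with its indicator vector $Y$, and $\triangle$ denotes symmetric difference. Limits are taken as $n\to\infty$. The abbreviation w.h.p. means with probability $1-o(1)$.

### 2.2 Setup and the generation task

We use the model of Ma et al. (2026) with Gaussian attribute noise. Fix $k_1,k_2,k_3$, and put $k=k_1+k_2+k_3$, $r=k_2+k_3\ge1$ and $r'=k_1+k_2$. A record $(Y,X)\in\{0,1\}^n\times\mathbb R^p$ has an embedding $U=(U^{(1)},U^{(2)},U^{(3)})\sim\mathbb P_U$. Write $U^{(12)}$ for its first two blocks and $V$ for its last two. Given $U$, the following are independent:

$$
Y_i\sim\mathrm{Bernoulli}\{\sigma(\log\rho+a_i+z_i^\top V)\},\quad i\in[n],\qquad X\sim N(\gamma+BU^{(12)},I_p).
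$$

Here $\rho=s/n$. Let $Z$ have rows $z_i^\top$, and let $P$ be the law of one record.

A *generator* is any randomized map from $m$ independent training records $(e_j,x_j)$ to $M$ records $(\tilde e_l,\tilde x_l)$. It may depend on the model class $\mathcal P$, and hence on $s$, but not on $P$. Its *error* and its *novelty* are

$$
\mathrm{err}=\sup_{P\in\mathcal P}d_{\rm TV}\big(\text{law of the release},\,P^{\otimes M}\big),\qquad
\nu=\frac1{Ms}\sum_{l=1}^M\min_{j\le m}|\tilde e_l\triangle e_j|.
$$

The law of the release includes the randomness of the training data. A small error means that every analysis of the release behaves as it would on real data. Returning $M$ training records gives $\mathrm{err}=\nu=0$, whereas fresh draws from $P$ have $\nu\asymp1$.

### 2.3 Trading nodes between close hyperlinks

BaTCH has integer parameters $R,J$ and a rate $q\in(0,1]$. The first $M$ training records become the *working records*. The nodes are split at random into $R$ blocks of nearly equal size, and each block $\mathcal B$ undergoes $J$ rounds. A round uses three previously unused folds $I_1,I_2,I_3$ of $m'=\lfloor m/(6RJ)\rfloor$ training records each. The constants $c_1,C_1,c_*$ below are fixed in the proofs.

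**Step 1: Embedding.** Maximize the Bernoulli likelihood of the records in $I_1\cup I_2$ on the nodes outside $\mathcal B$. The maximization is over $(\hat a_i,\hat z_i,\hat v_j)$, each of norm at most the bound $\kappa$ in Assumption 2.

**Step 2: Debiasing.** For each $i\in\mathcal B$, fit logits $\hat\theta_{ji}=\log\rho+\hat\beta_i^\top(1,\hat v_j)$ by maximum likelihood on $I_1$, subject to $\|\hat\beta_i\|\le C_1$. Let $\bar v$ be the mean of the $\hat v_j$ over $I_2$. Let $w_i$ be the projection onto the unit ball of

$$
w_i^\circ=\frac1{4\kappa^3m'}\sum_{j\in I_2}(\hat v_j-\bar v)\Big\{\hat\theta_{ji}+\frac{Y_{ji}-\sigma(\hat\theta_{ji})}{\sigma'(\hat\theta_{ji})}\Big\}.
$$

**Step 3: Matching.** Partition $\mathbb R^r$ into cubes of side $\sqrt s$. Label a record by the cube containing $\sum_{i\notin\mathcal B}\hat z_iY_i$. Match the $t$-th working record having a given label with the $t$-th record of $I_3$ having that label, if there is one. We call the latter its *donor*.

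**Step 4: Trading.** The *pool* $\mathcal N$ of a matched pair consists of the nodes of $\mathcal B$ lying in exactly one of its two hyperlinks. Let $N=|\mathcal N|$. Set $\varepsilon_i=1$ if the working record holds node $i$, and $\varepsilon_i=-1$ otherwise. Do nothing unless $c_1s/R\le N\le C_1s/R$.

Fix an even Schwartz function $\phi\ge0$ with $\phi(0)>0$ and Fourier support in the unit ball. The square of the transform of a suitable even bump function will do. Define

$$
K_w(\varepsilon,\varepsilon')=c_*N^{r/2}\phi\Big(\sum_{i\in\mathcal N}w_i(\varepsilon_i'-\varepsilon_i)\Big)\quad\text{if }\sum_{i\in\mathcal N}w_iw_i^\top\succeq c_1NI,
\tag{1}
$$

and $K_w=0$ otherwise. Independently for each pair, *move* to $\varepsilon'\in\{\pm1\}^N$ with probability $q2^{-N}K_w(\varepsilon,\varepsilon')$, and stay with the remaining probability. Then discard the donors.

Reassigning a symmetric difference is the curveball move of Strona et al. (2014). Conditioning on the pool removes $a_i$, as in conditional inference for the Rasch model (Andersen, 1970). Step 2 is a standard one-step correction with sample splitting. What we add is the balancing kernel (1) and its analysis when the $w_i$ are noisy.

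### 2.4 Refreshing the attributes

Split the attribute coordinates at random into two halves, and treat each half $\mathcal T$ in turn. Take two unused folds of size $\lfloor m/10\rfloor$. Let $I$ consist of the working records and the first fold, and let $I'$ be the second fold.

Let $\Pi_1$ project onto the orthogonal complement of $\mathbf 1$ and the top $r'$ left singular vectors of the column-centered matrix $X_{I,\mathcal T^c}$. Let $\Pi_2$ project onto the orthogonal complement of the top $r'$ right singular vectors of the column-centered matrix $X_{I',\mathcal T}$. With $W'$ a fresh standard Gaussian matrix, replace

$$
X_{I,\mathcal T}\quad\text{by}\quad X_{I,\mathcal T}-\Pi_1(X_{I,\mathcal T}-W')\Pi_2 .
$$

After both halves are treated, the working records are released.

## 3 Theoretical Results

We work in the proportional regime emphasized by Ma et al. (2026).

**Assumption 1** (Size and sparsity). *$m\asymp n\asymp p$, $s\gtrsim\log n$ and $s=o(\sqrt n)$.*

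**Assumption 2** (Embedding space). *For a constant $\kappa\ge1$, the class $\mathcal P$ consists of all models with the following properties. The quantities $\|U\|$, $\|z_i\|$, $|a_i|$, $\|\gamma\|_\infty$ and the row norms of $B$ are at most $\kappa$. The matrices $\mathrm{Cov}(U)$, $Z^\top Z/n$ and $B^\top B/p$ are all $\succeq\kappa^{-1}I$.*

Hyperlink sizes and node degrees then have means of order $s$. The first theorem says what can be achieved.

**Theorem 1** (Realistic and novel generation). *Suppose that Assumptions 1 and 2 hold and $s^{r/2}=o(n)$.*

*(a) Let $M=o(s^2)$. BaTCH with $q=1$ and suitable slowly growing $R,J$ has $\mathrm{err}\to0$. Uniformly over $P\in\mathcal P$, w.h.p. all but $o(M)$ of the released records satisfy*

$$
\max_{j\le m}|\tilde e_l\cap e_j|=o(s),\qquad \min_{j\le m}\|\tilde x_l-x_j\|^2\ge(2-o(1))p .
$$

*(b) Let $M\to\infty$ and $M=o(m)$. For every $\delta>0$ there are $c_\delta>0$ and a choice of $R,J,q$ such that, for large $n$, $\mathrm{err}\le\delta$ and*

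$$
\inf_{P\in\mathcal P}\mathbb P\big(\nu\ge c_\delta\min\{1,s/\sqrt M\}\big)\ge1-\delta .
$$

The value $2p$ is the mean squared distance between two independent attribute vectors with the same embedding. The condition $s^{r/2}=o(n)$ supplies enough donors. It follows from Assumption 1 when $r\le4$, and it holds for every fixed $r$ when $s=n^{o(1)}$.

The next theorem shows that no generator does better, whatever its computational cost. We say that a generator *decodes independently* if two conditions hold given the training data, its internal state and the released attributes. First, the entries $\tilde Y_{li}$ are independent. Second, $\sum_i\mathrm{Var}(\tilde Y_{li})\ge cs$ for every $l$, with $c>0$ fixed. Uncalibrated ReLaSH has this form whenever its decoding probabilities are of order $\rho$.

**Theorem 2** (Realism forces copying). *Suppose that Assumptions 1 and 2 hold, with $k_1+k_2\ge5$, $k_3\ge1$ and $\kappa$ sufficiently large in terms of $k$. Let $M\le m$.*

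*(a) For every $\delta>0$ there is $C_\delta$ such that, for large $n$ and every generator, some $P\in\mathcal P$ satisfies*

$$
\mathbb P\big(\nu>C_\delta\,s/\sqrt M\big)\le\mathrm{err}+\delta .
$$

*(b) If the generator decodes independently and $M\to\infty$, then $\mathrm{err}\to1$.*

Under the conditions of both theorems, the optimal novelty of a realistic release therefore has order

$$
\min\{1,\;s/\sqrt M\}.
$$

The threshold $s^2$ can be understood as follows. The sufficient statistic $Z^\top Y$ of a hyperlink has conditional variance of order $s$. Each $z_i$ can be learned only to accuracy $s^{-1/2}$, so replacing order $s$ nodes perturbs this statistic by order one. That is a relative change of $1/s$ in its variance, which $s^2$ records are enough to detect. The block structure of the latent space makes detection possible: to a tester who knows $P$, the attributes can reveal $U^{(3)}$.

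The proof of Theorem 2 uses a discrete $\mathbb P_U$ and informative attributes. For a full-size release, neither is needed.

**Theorem 3** (Exact copying with a known latent distribution). *Suppose that Assumption 1 holds, $s=n^{o(1)}$, $k_3\ge1$ and $M=m$. Fix a law $\mathbb P_U$ on $[-1,1]^k$ whose density lies between two positive constants. Fix any $B$ and $\gamma$, and fix the $a_i$ and the first $r-1$ columns of $Z$, with uniformly bounded entries. Let $\mathcal P'$ be the class in which the last column of $Z$ ranges over $[1,2]^n$, and define $\mathrm{err}$ over $\mathcal P'$.*

*For every generator there is $P\in\mathcal P'$ under which, with probability at least $1-\mathrm{err}-o(1)$, at most $Cs^{20}\sqrt n$ released hyperlinks with two or more nodes fail to be exact copies of training hyperlinks.*

Theorems 2 and 3 also apply to any fixed $m$ positions in a larger release.

## 4 Conclusion

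In the joint embedding model, the number of records that can be both realistic and novel is of the order of the squared hyperlink size. Balanced trades attain this order, while independent decoding attains only a constant. Since $s^2\ll m$ in sparse hypergraphs, a large release must either copy or be distinguishable from real data for some model in the class.

Several limits should be kept in mind. The tester is allowed to know $P$, so the lower bounds do not exclude releases that preserve a fixed list of summaries. Novelty is also weaker than differential privacy, because BaTCH approximately retains the latent position of each source record. The results are asymptotic, and we make no claim about the cost of the nonconvex fit in Step 1. The sharp threshold remains open for uniformly smooth latent laws with $M<m$, and outside the dimension conditions of Theorems 1 and 2.

# Appendix

## A Additional Theoretical Results

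Constants $c,C$ depend only on $k$ and the constants in the hypotheses. Constants $C'$ may also depend on $R$ and $J$. For fixed $R,J$, every $o(1)$ is uniform in $P$ and in the record index.

Besides standard concentration and information inequalities, we use two published results.

- **(Q1)** (Lei & Rinaldo, 2015, Theorem 5.2.) Let a graph on $n$ vertices have independent edges with probabilities at most $d/n$, where $d\ge c\log n$. Then w.h.p. its centered adjacency matrix has norm at most $C\sqrt d$.
- **(Q2)** (Carbery & Wright, 2001, Theorem 8.) Under any log-concave density, a nonzero polynomial $F\ge0$ of degree at most two satisfies $\mathbb P(F\le t\,\mathbb EF)\le C\sqrt t$, with $C$ absolute.

Lemmas 1–4 and Proposition 1 are stated under Assumptions 1 and 2, with $s^{r/2}=o(n)$, $M=o(m)$ and $R\ge2$. By Hoeffding's inequality, w.h.p. the normalized Gram matrix of $Z$ on every block, and of $B$ on both halves, is $\succeq I/(2\kappa)$. We fix such partitions. An input to a round is *ideal* if the working records have law $P^{\otimes M}$ and are independent of the unused folds.

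**Lemma 1** (Debiased embeddings). *Let $\mathcal F$ be generated by the embeddings of the records in $I_1\cup I_2$ and by their entries outside $\mathcal B$. On an $\mathcal F$-event of probability $1-o(1)$, there are $\mathcal F$-measurable matrices $Q,A$ with singular values in $[c,C]$ such that*

$$
\sum_{i\notin\mathcal B}\|\hat z_i-Qz_i\|^2\le C'n/s,\qquad \|\zeta_i\|\le\tfrac12\ \text{ for }\zeta_i=Az_i .
$$

*Given $\mathcal F$, the errors $\Delta_i=w_i-\zeta_i$, $i\in\mathcal B$, are independent and satisfy*

$$
\|\mathbb E\Delta_i\|\le C'/s,\qquad \mathbb P(\|\Delta_i\|>t)\le C'e^{-st^2/C'}.
$$

**Lemma 2** (Matching). *Take an ideal input and condition on $\mathcal F$ in the event of Lemma 1. Each working record is matched w.h.p. If $v$ and $v'$ are its embedding and its donor's, then*

$$
\mathbb P(\text{matched},\ \|v-v'\|>t)\le Ce^{-cst^2}.
$$

In the next lemma, $\mathsf E$ and $\mathsf E'$ are uniform averages over $\varepsilon$ and $\varepsilon'$ in $\{\pm1\}^N$. Let

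$$
L(\varepsilon)=\prod_i\frac{\exp(\varepsilon_ih^\top\zeta_i)}{\cosh(h^\top\zeta_i)},\qquad \|f\|_L^2=\mathsf E[Lf^2],\qquad \|\Delta\|^2=\sum_i\|\Delta_i\|^2 .
$$

Since $K_w$ is symmetric, Step 4 maps the density $L$ to $L(1+qD_w)$, where

$$
D_w(\varepsilon)=\mathsf E'\big[K_w(\varepsilon,\varepsilon')\{L(\varepsilon')/L(\varepsilon)-1\}\big].
$$

**Lemma 3** (One trade). *Let $\|w_i\|,\|\zeta_i\|\le1$ and $\Delta=w-\zeta$. For small enough $c_*$ we have $\mathsf E'K_w\le1$. There is an absolute constant $C_0$ such that, with $\Omega=\exp(C_0N\|h\|^2)$, we have $\mathsf EL^2\le\Omega^2$ and $\|D_w\|_L\le C\Omega$.*

*If also $\sum_i\zeta_i\zeta_i^\top\succeq4c_1NI$, there is a linear map $\Lambda$, depending only on $\zeta$ and $h$, with operator norm at most $C\Omega/\sqrt N$ into $\|\cdot\|_L$, such that*

$$
\|D_w-\Lambda\Delta\|_L\le C\Omega\,(1+\|\Delta\|^2)/N .
$$

**Proposition 1** (One round). *There is a constant $R_0$ such that the following hold for $R\ge R_0$, $q\le\min\{1,s/\sqrt M\}$ and an ideal input.*

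*(i) The output is within $C'q\sqrt M/s+o(1)$ of $P^{\otimes M}$ in total variation.*

*(ii) Let $q\pi_l$ be the conditional probability that record $l$ moves in Step 4. For every $\delta>0$ there is $\eta>0$, not depending on $J$, such that $\mathbb P(\pi_l\le\eta)\le\delta+o(1)$.*

**Lemma 4** (Attributes). *Suppose that the working records are independent of the unused folds and within $o(1)$ of $P^{\otimes M}$ in total variation. They remain within $o(1)$ of $P^{\otimes M}$ after a half $\mathcal T$ is refreshed. For each $l$, w.h.p.*

$$
\min_{j\le m}\|\tilde x_{l,\mathcal T}-x_{j,\mathcal T}\|^2\ge(2-o(1))|\mathcal T| .
$$

The lower bounds rest on the integration-by-parts identities behind score matching (Hyvärinen, 2005), applied to posterior densities.

**Lemma 5** (Posterior scores). *Let $W$ have density proportional to $e^\ell$ on $\mathbb R$, where $\ell$ is smooth, $|\ell'(0)|\le Cs$, and $s\le-\ell''(w)\le Cse^{C|w|}$. Then*

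$$
\mathbb E\ell'=\mathbb E(\ell'^2+\ell'')=0,\qquad \mathbb E\ell'^4+\mathbb E\ell''^2\le Cs^2,\qquad \mathrm{Var}(W)\ge c/s .
$$

## B Proofs of Main Results

### Proof of Lemma 1

Let $\Theta$ and $\hat\Theta$ be the true and fitted logit matrices in Step 1. Their difference has rank at most $2r+1$. The log-likelihood is $c\rho$-strongly concave on the segment between them, so

$$
c\rho\|\hat\Theta-\Theta\|_F^2\le\langle Y-\sigma(\Theta),\hat\Theta-\Theta\rangle\le C\|Y-\sigma(\Theta)\|\,\|\hat\Theta-\Theta\|_F .
$$

Applying (Q1) to the bipartite incidence graph gives $\|\hat\Theta-\Theta\|_F^2\le Cn^2/s$ w.h.p.

Restrict $Z$ to the nodes outside $\mathcal B$, and let $V_c,\hat V_c$ be the centered embedding matrices. Centering removes the intercepts, so $\|\hat V_c\hat Z^\top-V_cZ^\top\|_F^2\le Cn^2/s$. Put $Q=\hat Z^\top Z(Z^\top Z)^{-1}$, which has norm at most $C$. Multiplying by $Z(Z^\top Z)^{-1}$ gives

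$$
\|\hat V_cQ-V_c\|_F^2\le Cn/s=o(m').\tag{2}
$$

W.h.p. the empirical covariance of the $v_j$ on each fold is $\succeq I/(2\kappa)$. By (2), that of the $Q^\top\hat v_j$ is $\succeq I/(4\kappa)$. Both $Q$ and the $\hat v_j$ are bounded. Hence $Q$ and the empirical covariances of the $\hat v_j$ have singular values in $[c,C]$. The first claim now follows from $\|\hat V_c(\hat Z^\top-QZ^\top)\|_F^2\le Cn^2/s$.

Set $A=(4\kappa^3m')^{-1}\sum_{j\in I_2}(\hat v_j-\bar v)v_j^\top$. Then $\|Az_i\|\le1/2$. By (2), $4\kappa^3A$ is the empirical covariance of the $\hat v_j$ times $Q$, up to $o(1)$. So its singular values lie in $[c,C]$.

Now condition on $\mathcal F$. The columns indexed by $\mathcal B$ are independent, and hence so are the $\Delta_i$. By (2), the true logits can be written as

$$
\theta_{ji}=\log\rho+\beta_i^\top(1,\hat v_j)+\eta_{ji},\qquad \frac1{m'}\sum_j\eta_{ji}^2\le C'/s,
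$$

with $\beta_i$ bounded. We take $C_1\ge\max_i\|\beta_i\|$.

The log-likelihood in Step 2 is $cm'\rho$-strongly concave. Its gradient at $\beta_i$ is a centered sum of bounded independent terms with variance at most $Cs$, plus a term of norm at most $C'\sqrt s$. Bernstein's inequality and boundedness of $\hat\beta_i$ give

$$
\mathbb P(\|\hat\beta_i-\beta_i\|>t)\le C'e^{-st^2/C'} .
$$

On the relevant range, $\sigma'\asymp\rho$ and $|\sigma''|\le C\rho$. Thus

$$
\hat\theta+\frac{\sigma(\theta)-\sigma(\hat\theta)}{\sigma'(\hat\theta)}=\theta+O\{(\hat\theta-\theta)^2\}.
$$

The weights $\hat v_j-\bar v$ sum to zero, so $w_i^\circ-\zeta_i$ is the sum of two terms. The first has norm at most $C\|\hat\beta_i-\beta_i\|^2+C'/s$. Given $\hat\beta_i$, the second is a centered independent sum whose summands and total variance are both at most $C'/s$.

It follows that the mean and the second moment of $w_i^\circ-\zeta_i$ are at most $C'/s$. Projection moves $w_i^\circ$ by at most $2\|w_i^\circ-\zeta_i\|^2$, because $\|\zeta_i\|\le1/2$. This proves the bias bound. The tail bound follows from Bernstein's inequality and $\|\Delta_i\|\le\min\{2,\|w_i^\circ-\zeta_i\|\}$. ∎

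### Proof of Lemma 2

W.h.p. the labeling statistic has norm at most $Cs$. That ball meets $Cs^{r/2}=o(m')$ cubes. So for fixed $t\ge4$, the labels of probability below $t/m'$ have total mass $o(1)$.

Suppose that the record's label has probability $\pi\ge t/m'$. It has at least $m'\pi/2$ potential donors, except with probability $4/t$. It has at most $m'\pi/4$ other working records, except with probability $4M/m'$. When both hold, the record is matched. Letting $t\to\infty$ proves the first claim.

Let $\mu(v)$ be the mean of the labeling statistic given $V=v$. The mean value theorem gives

$$
\mu(v)-\mu(v')=\sum_{i\notin\mathcal B}\varrho_i\hat z_iz_i^\top(v-v'),\qquad \varrho_i\asymp\rho .
$$

By Lemma 1, replacing $\hat z_i$ by $Qz_i$ changes this by at most $C'\sqrt s\,\|v-v'\|$. Hence $\|\mu(v)-\mu(v')\|\ge cs\|v-v'\|$.

Given all labels, a matched pair consists of two independent records conditioned on their common label. Its law is therefore dominated by the following one: draw a label, then draw two conditionally independent records with that label. Each of these two records has its original marginal law, and their labeling statistics differ by at most $\sqrt{rs}$. Apply Bernstein's inequality to both statistics and use $\|v-v'\|\le2\kappa$. This gives the tail bound. ∎

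### Proof of Lemma 3

**A Fourier bound.** Suppose that $w$ satisfies the condition in (1), and put $G=\sum_iw_i(\varepsilon_i'-\varepsilon_i)$. Let $f$ be a Schwartz function with Fourier support in the unit ball. For $d\le2$ and $\delta_1,\dots,\delta_d\in\mathbb R^N$, we claim that

$$
N^{r/2}\Big|\mathsf E'\Big[f(G)\prod_{b\le d}\delta_b^\top(\varepsilon'-\varepsilon)\Big]\Big|\le C_fN^{-\iota/2}\prod_{b\le d}\big(\|\delta_b\|+|\delta_b^\top\varepsilon|\big),\tag{3}
$$

where $\iota=1$ if $\int f=0$ and $\iota=0$ otherwise.

To see this, use $|\cosh(a+\mathrm ib)|^2=1+\sinh^2a-\sin^2b$ and $\sin^2(b+b')\ge\frac12\sin^2b-b'^2$. For $\|t\|\le1$ and $x\in\mathbb C^N$ with $\|x\|\le2$, these give

$$
\big|\mathsf E'e^{\mathrm it^\top G+x^\top\varepsilon'}\big|=\prod_i|\cosh(\mathrm it^\top w_i+x_i)|\le Ce^{-cN\|t\|^2}.
$$

Take $x=\sum_b\lambda_b\delta_b/\|\delta_b\|$ and apply Cauchy's formula on $|\lambda_b|=1$. The same bound then holds for $\mathsf E'[e^{\mathrm it^\top G}\prod_b\delta_b^\top\varepsilon']$, with an extra factor $\prod_b\|\delta_b\|$. Expand the product in (3) and integrate against the Fourier transform of $f$. That transform is $O(\|t\|)$ when $\int f=0$, which proves (3).

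Taking $f=\phi$ and $d=0$ gives $\mathsf E'K_w\le1$ for small $c_*$.

**The crude bound.** Both marginals of the measure $K_w\,d\varepsilon\,d\varepsilon'$ are dominated by the uniform law. For every real $a$,

$$
\mathsf EL^a\le\exp\{(a^2+|a|)N\|h\|^2/2\}.\tag{4}
$$

Write $L'=L(\varepsilon')$. Jensen's and Hölder's inequalities give

$$
\|D_w\|_L^2\le\mathsf E\mathsf E'[K_w(L'-L)^2/L]\le C\Omega^2 .
$$

Below we absorb powers of $N\|h\|^2$ into $\Omega$ by enlarging $C_0$. We also use $\|f\|_L\le(\mathsf EL^2)^{1/4}(\mathsf Ef^4)^{1/4}$.

**The expansion.** Put $H=\sum_i\Delta_i(\varepsilon_i'-\varepsilon_i)$ and define $\Lambda\Delta=-\mathsf E'[K_\zeta\,h^\top H]$. By (3) with $d=1$ and Khintchine's inequality, $\Lambda$ has the stated norm. If $\|\Delta\|^2>c_1N$, the remainder bound follows from this and the crude bound.

Otherwise every $\zeta+t\Delta$, $0\le t\le1$, satisfies the condition in (1). Since $L'/L=e^{h^\top(G-H)}$,

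$$
D_w-\Lambda\Delta=\mathsf E'[K_wh^\top G]-\mathsf E'[(K_w-K_\zeta)h^\top H]+\mathsf E'[K_w\mathcal R],
$$

where $|\mathcal R|\le\|h\|^2(\|G\|^2+\|H\|^2)(1+L'/L)$.

The first term is at most $C\|h\|/\sqrt N$ in absolute value. This is (3) applied to the odd functions $x_a\phi(x)$.

For the second term, differentiate $K_{\zeta+t\Delta}$ in $t$. Apply (3) with $d=2$ and $f=\partial_a\phi$, which integrates to zero. Khintchine's inequality then bounds its $\|\cdot\|_L$-norm by $C(\mathsf EL^2)^{1/4}\|h\|\,\|\Delta\|^2/\sqrt N$.

For the third term, (3) with $f=\|x\|^8\phi$ gives $\mathsf E'[K_w\|G\|^8]\le C$. Domination of the marginals gives $\mathsf E\mathsf E'[K_w\|H\|^8]\le C\|\Delta\|^8$. By Jensen's inequality, Hölder's inequality and (4), its norm is at most $C\|h\|^2(1+\|\Delta\|^2)$ times $\exp(CN\|h\|^2)$, with an absolute constant in the exponent.

Each of the three bounds is at most $C\Omega(1+\|\Delta\|^2)/N$. ∎

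### Proof of Proposition 1

Condition on $\mathcal F$ in the event of Lemma 1. Let $\mathcal C$ record the embeddings, the attributes and the entries outside $\mathcal B$ of all working records and all records in $I_3$. Let it also record the pool and the common nodes of each matched pair, and the whole of each unmatched working record.

Given $\mathcal C$, the signs are independent and independent of $\Delta$. The odds that $\varepsilon_i=1$ in pair $l$ are $\exp\{z_i^\top(v_l-v_l')\}$. So the signs of that pair have the density $L_l$ of Lemma 3, with $h_l=A^{-\top}(v_l-v_l')/2$.

Put $\Omega_l=\exp(C_0C_1s\|h_l\|^2/R)$ for matched records, and $\Omega_l=0$ otherwise. By Lemma 2, we can choose $R_0$ so that $\mathbb E\Omega_l^{16}\le C$.

Call a pair *good* if $c_1s/R\le N\le C_1s/R$ and $\sum_{i\in\mathcal N}\zeta_i\zeta_i^\top\succeq4c_1NI$. Given the embeddings and the matching, nodes enter pools independently, with probabilities of order $\rho$. For suitable $c_1$ and $C_1$, the scalar and matrix Chernoff bounds show that a pair fails to be good with conditional probability at most $Ce^{-cs/R}$. Therefore

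$$
\Upsilon:=q^2\sum_l\Omega_l^2\big(s^{-2}+\mathbf 1\{l\text{ not good}\}\big)\quad\text{satisfies}\quad\mathbb E\Upsilon\le C'q^2M/s^2.\tag{5}
$$

**Part (i).** Work given $\mathcal C$. Let $\mathcal O_l$ denote the output signs of the first $l$ records, and let $\mathcal O=\mathcal O_M$. Given $\Delta$, the pairs have independent outputs with densities $L_l(1+qD_l)$. The chain rule and the inequality $d_{\rm KL}\le\chi^2$ give

$$
d_{\rm KL}\Big(\text{law of }\mathcal O\,\Big\|\,\prod_lL_l\Big)\le q^2\sum_l\mathbb E\big\|\mathbb E[D_l\mid\mathcal O_{l-1}]\big\|_{L_l}^2.\tag{6}
$$

Write $\Xi=\Delta-\mathbb E\Delta$. On a good pool, Lemma 1 gives $\mathbb E\|\Delta\|^4\le C'$ and $\|\mathbb E\Delta\|^2\le C'/s$. Lemma 3 then yields $\mathbb E\|D_l\|_{L_l}^2\le C'\Omega_l^2/s$. With Jensen's inequality it also yields

$$
\mathbb E\big\|\mathbb E[D_l\mid\mathcal O_{l-1}]\big\|_{L_l}^2\le C'\Omega_l^2\Big(\frac1{s^2}+\frac1s\sum_{i\in\mathcal N_l}\mathbb E\|\mathbb E[\Xi_i\mid\mathcal O]\|^2\Big).
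$$

For the other pairs, both quantities are at most $C\Omega_l^2$.

The full vector $\Xi=(\Xi_i)_{i\in\mathcal B}$ is sub-Gaussian with variance proxy $C'/s$. The Donsker–Varadhan inequality bounds its posterior mean by mutual information:

$$
\mathbb E\|\mathbb E[\Xi\mid\mathcal O]\|^2\le\frac{C'}sI(\Delta;\mathcal O)\le\frac{C'}s\,q^2\sum_l\mathbb E\|D_l\|_{L_l}^2\le C'\Upsilon .
$$

Hence (6) is at most $C'\Upsilon(1+\Psi/s)$, where

$$
\Psi=\max_i\sum_{l:\,i\in\mathcal N_l}q^2\Omega_l^2 .
$$

We now average over $\mathcal C$ and show that $\Psi\le s$ w.h.p. Since $q\le1$ and $q^2M\le s^2$, Markov's inequality gives $\mathbb P(\max_lq^2\Omega_l^2>\sqrt s)\le C/s^2$.

Given the embeddings and the matching, each sum in $\Psi$ has independent terms and mean at most $C\rho q^2\sum_l\Omega_l^2$. This bound has expectation at most $Cs^3/n$, so w.h.p. it is at most $s^2/\sqrt n$. On these events, Chernoff's inequality and a union bound give

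$$
\mathbb P(\Psi>s)\le n\,(es/\sqrt n)^{\sqrt s}=o(1).
$$

The last step follows by treating $s\le n^{1/4}$ and $s>n^{1/4}$ separately.

The working records are the same function of $\mathcal C$ and the signs before and after the round. Pinsker's inequality and (5) therefore prove (i).

**Part (ii).** W.h.p. record $l$ is matched, its pair is good, and $\|\Delta\|^2\le c_1N$ on its pool. Then the condition in (1) holds and $\pi_l=\mathsf E'K_w$.

Partition $\mathbb R^r$ into cubes so small that $\phi(x-y)\ge c$ whenever $x,y$ lie in the same cube. Then $\pi_l$ is at least $cN^{r/2}$ times the probability, under uniform signs, of the cube containing $\sum_iw_i\varepsilon_i$.

For $t\ge1$, the ball of radius $t\sqrt N$ has probability at least $1-t^{-2}$ and meets at most $Ct^rN^{r/2}$ cubes. So under uniform signs the event $\{\pi_l\le\eta\}$ has probability at most $t^{-2}+Ct^r\eta$. Under $L_l$, Cauchy–Schwarz bounds its probability by $\Omega_l(t^{-2}+Ct^r\eta)^{1/2}$. Choose $t$ large and then $\eta$ small. ∎

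### Proof of Lemma 4

First take an ideal input. Write $X_{I,\mathcal T}=\Theta+W$, where $\Theta=\mathbf 1\gamma_{\mathcal T}^\top+U_IB_{\mathcal T}^\top$ and $U_I$ collects the blocks $U^{(12)}$.

W.h.p. all noise matrices have norm at most $C\sqrt n$. The $(r'+1)$-th singular value of each centered data matrix is at most the norm of its noise. Hence $\|\Pi_1U_IB_{\mathcal T^c}^\top\|\le C\sqrt n$, which gives $\|\Pi_1U_I\|\le C$. The same argument on $I'$, using the lower bound on $\mathrm{Cov}(U)$, gives $\|\Pi_2B_{\mathcal T}\|\le C$. Thus $\|\Pi_1\Theta\Pi_2\|_F\le C$ w.h.p.

The refreshed block equals

$$
\Theta-\Pi_1\Theta\Pi_2+\{W-\Pi_1(W-W')\Pi_2\}.
$$

Given the embeddings, the hyperlinks and the other blocks, the matrix in braces is standard Gaussian. The rows in $I$ are exchangeable. So, on the event $\|\Pi_1\Theta\Pi_2\|_F\le C$, the working rows of the mean shift have expected squared norm at most $CM/m$. The total variation error is at most $C\sqrt{M/m}+o(1)$. Data processing extends this to nearly ideal inputs.

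Given everything except $W'$, the new row $l$ is Gaussian with covariance $(\Pi_1)_{ll}\Pi_2$. Its mean is row $l$ of $\Theta-\Pi_1\Theta\Pi_2+W-\Pi_1W\Pi_2$. For an ideal input, exchangeability gives $\mathbb E\{1-(\Pi_1)_{ll}\}\le C/m$. Consequently row $l$ of $W-\Pi_1W\Pi_2$ has expected squared norm at most $C$.

So w.h.p. $(\Pi_1)_{ll}=1-o(1)$, and the mean lies within $n^{1/4}$ of the affine space $\gamma_{\mathcal T}+\mathrm{col}(B_{\mathcal T})$. This event depends only on the input and the folds, so it also holds w.h.p. for nearly ideal inputs. W.h.p. every $x_{j,\mathcal T}$ has squared distance at least $(1-o(1))|\mathcal T|$ from that space. Gaussian concentration for $W'$ and a union bound over $j$ finish the proof. ∎

### Proof of Theorem 1

We use two observations. First, two distinct training hyperlinks share $t$ or more nodes with probability at most $(Cs^2/n)^t/t!$. Taking $t=\lceil\sqrt s\rceil$ and a union bound, we get w.h.p.

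$$
\max_{j\ne j'}|e_j\cap e_{j'}|\le\sqrt s.\tag{7}
$$

Second, let $O$ be a subset of a pool, fixed before the move. Since $K_w\le Cs^{r/2}$, Hoeffding's inequality gives

$$
\mathbb P\big(\text{a move occurs and flips fewer than }|O|/2-s^{2/3}\text{ signs in }O\big)\le Cqs^{r/2}e^{-cs^{1/3}}=o(q).\tag{8}
$$

**Part (a).** Fix $R\ge R_0$ and $J$. Each round uses fresh folds, so it acts as a Markov kernel on the working records. By Proposition 1(i) and the triangle inequality, their law stays within $o(1)$ of $P^{\otimes M}$ throughout. In particular, Proposition 1(ii) holds in every round. Lemma 4 then gives $\mathrm{err}=o(1)$ and the claim about attributes for each record.

Fix a record $l$, a block, and $\delta>0$. By Markov's inequality, at least $J/2$ of the block's rounds have $\pi_l>\eta$, except with probability $2\delta+o(1)$. The number of moves minus the sum of the $\pi_l$ over these $J$ rounds is a martingale with variance at most $J$. So there are at least $\eta J/4$ moves, except with further probability $16/(\eta^2J)$.

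Consider the nodes of $e_l$ in this block that the working record still holds. By (7), all but $\sqrt s$ of them enter each pool, and a round restores at most $\sqrt s$ others. By (8), w.h.p. each move reduces their number to at most half, up to $o(s)$.

W.h.p. $e_l$ has at most $Cs/R$ nodes in each block. Each donor also has at most $Cs/R$ nodes in the block where it is used, because matching ignores that block. The final hyperlink is contained in the union of $e_l$ and these parts of the donors. By (7), its overlap with any $e_j$, $j\ne l$, is at most $Cs/R+o(s)$. Altogether,

$$
\mathbb E\min\Big\{1,\frac1s\max_j|\tilde e_l\cap e_j|\Big\}\le C\Big(\frac1R+\delta+\frac1{\eta^2J}+2^{-\eta J/4}\Big)+o(1).
$$

The right side can be made arbitrarily small by choosing $R$ and $\delta$, and then $J$. A diagonal choice of $R$ and $J$, followed by Markov's inequality over $l$, proves (a).

**Part (b).** Take $R=R_0$, $J=1$ and $q=c_\delta'\min\{1,s/\sqrt M\}$. For small $c_\delta'$, the composition argument above gives $\mathrm{err}\le\delta$. Note that $qM\to\infty$.

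Consider the first block, which later rounds leave untouched. Apply Proposition 1(ii) with $\delta/4$. With probability at least $1-\delta/2-o(1)$, we have $\sum_l\pi_l\ge\eta M/2$. Moves are conditionally independent, so w.h.p. at least $q\eta M/4$ records then move. By (8), all but $o(qM)$ of them flip at least $cs$ signs, and so end at distance at least $cs$ from their source.

It remains to consider the other training hyperlinks. Suppose that $e_l$ has at least $cs$ nodes in the first block and that the exceptional event in (8) does not occur. The bound (8) holds equally for the number of signs left unflipped. With (7), this shows that the record retains at least $cs/3$ nodes of $e_l$ in that block. The expected number of moves for which any of these conditions fails is $o(qM)$. By (7), the remaining records are at distance at least $cs/4$ from every $e_j$ with $j\ne l$.

Hence $\nu\ge cq\eta$ with probability at least $1-\delta$. ∎

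### Proof of Lemma 5

The mode lies within $C$ of zero, and the density is $s$-strongly log-concave. So $\mathbb Ee^{t|W|}$ is bounded for each fixed $t$, which gives $\mathbb E\ell''^2\le Cs^2$.

Integration by parts gives $\mathbb E[f\ell']=-\mathbb Ef'$. The choices $f=1$ and $f=\ell'$ give the two identities. The choice $f=\ell'^3$ and Cauchy–Schwarz give $\mathbb E\ell'^4\le9\,\mathbb E\ell''^2$. The choice $f=w-\mathbb EW$ gives $1\le\mathrm{Var}(W)\,\mathbb E\ell'^2\le Cs\,\mathrm{Var}(W)$. ∎

### Proof of Theorem 2

**A random model.** Let $\Gamma$ be a regular grid in $[-1,1]^{r'}$ with mesh of order $n^{-1/2}\log n$. Since $r'\ge5$, we have $n^2\ll|\Gamma|\le n^{r'}$.

For each $g\in\Gamma$, draw independent uniform signs $\omega_g\in\{\pm1\}^{k_3}$ and $W_g\sim N(0,1/(C_2s))$. Let $u(g)$ be $(g,\omega_g)$ with $W_g$ added to its last coordinate. Let $\mathbb P_U$ be uniform on the points $u(g)$. We call $g$ the *key* of a record with embedding $u(g)$.

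Put $a_i=0$ and $\gamma=0$, and let the rows of $B$ cycle through the standard basis. Let $z_i=(z_i^0,\xi_i)$, where $z_i^0$ cycles through zero and the standard basis of $\mathbb R^{r-1}$, and the $\xi_i\sim N(3/2,1/(C_2s))$ are independent.

For a large constant $C_2$, the following hold w.h.p.:

- $\max_g|W_g|\le1/2$, $\xi\in[1,2]^n$, and the model lies in $\mathcal P$;
- the training keys $g_1,\dots,g_m$ are distinct, and all training hyperlink sizes and degrees are at most $Cs$;
- $\hat g(x_j)=g_j$ for all $j$, where $\hat g(x)$ is the grid point nearest to $(B^\top B)^{-1}B^\top x$.

**A test.** Write $T_j=\xi^\top Y_j$ and $\tilde T_l=\xi^\top\tilde Y_l$. Given the key $g$ and $W_g=w$, the hyperlink follows an exponential family with statistic $T$ and log-partition function

$$
\psi_g(w)=\sum_i\log\{1+\rho e^{o_{gi}+\xi_iw}\}.
$$

The offsets $o_{gi}$ do not depend on $W_g$, and they are bounded when $\xi\in[1,2]^n$. Put $\lambda_g(w)=-C_2sw^2/2-\psi_g(w)$ and

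$$
S_l=\{\tilde T_l+\lambda_g'(W_g)\}^2+\lambda_g''(W_g),\qquad g=\hat g(\tilde x_l).
$$

Fix $\tau\ge1$. The test accepts if the $M$ decoded keys are distinct and $\sum_lS_l\le\tau s\sqrt M$.

Condition on $\xi$, $\omega$, the training keys, the training data and the release. Work on the event that $\xi\in[1,2]^n$ and the second item above holds. The $W_g$ are then independent. Let $\mu_l$ be the conditional mean of $S_l$. There are two cases.

*Seen key.* Suppose that $g=g_{j(l)}$. The posterior log-density of $W_g$ is $\ell(w)=wT_{j(l)}+\lambda_g(w)$, up to a constant, and Lemma 5 applies. With $d_l=\tilde T_l-T_{j(l)}$,

$$
S_l=d_l^2+2d_l\ell'+(\ell'^2+\ell''),\qquad\text{so}\qquad\mu_l=d_l^2.\tag{9}
$$

This identity is exact, however the generator selects its source records.

*Unseen key.* Now $W_g$ has its prior law. Put $d_l=\tilde T_l-\mathbb E\psi_g'$. Gaussian integration by parts gives

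$$
\mu_l=\mathbb E(\tilde T_l-\psi_g')^2+\mathbb E\psi_g''\ge d_l^2+cs.\tag{10}
$$

Also $|\lambda_g'(w)-\lambda_g'(0)|\le Cs|w|e^{2|w|}$. Hence $\mathbb E(\lambda_g'-\mathbb E\lambda_g')^4+\mathbb E\lambda_g''^2\le Cs^2$.

In both cases $\mu_l\ge0$ and $\mathrm{Var}(S_l)\le C(s\mu_l+s^2)$. The $S_l$ are conditionally independent when the decoded keys are distinct.

Apply this first to the generator that returns $M$ training records. W.h.p. all its $\mu_l$ vanish, so a real sample is accepted with probability at least $1-C/\tau^2-o(1)$. Any generator is therefore accepted with probability at least $1-\mathrm{err}-C/\tau^2-o(1)$.

On the other hand, if $\sum_l\mu_l>2\tau s\sqrt M$, Chebyshev's inequality bounds the conditional acceptance probability by $C/\tau$. Thus

$$
\mathbb P\Big(\sum_l\mu_l\le2\tau s\sqrt M\Big)\ge1-\mathrm{err}-C/\tau-o(1).\tag{11}
$$

**Part (a).** For an unseen key, (10) gives

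$$
\min_j|\tilde e_l\triangle e_j|\le\tilde T_l+Cs\le|d_l|+Cs\le C\mu_l .
$$

For the seen keys, set

$$
D=\sum_{l\text{ seen}}|\tilde e_l\triangle e_{j(l)}|,\qquad F(\xi)=\sum_{l\text{ seen}}\{\xi^\top(\tilde Y_l-Y_{j(l)})\}^2 .
$$

By (9), $F\le\sum_l\mu_l$.

Now condition instead on all the $u(g)$, the training keys, the training data and the release. The $\xi_i$ are independent with log-concave densities. When the degrees are at most $Cs$ and the $W_g$ are bounded, Lemma 5 applies to each $\xi_i-3/2$. Hence $\mathbb EF\ge cD/s$. By (Q2), $F\ge cD/(s\tau^2)$ except with probability $C/\tau$.

Combining these bounds with (11) gives $Ms\nu\le C\tau^3s^2\sqrt M$ with probability at least $1-\mathrm{err}-C/\tau-o(1)$. This probability is an average over a random model that lies in $\mathcal P$ w.h.p. Taking $\tau$ large proves (a).

**Part (b).** Condition on the model and on everything preceding the decoding of the hyperlinks. The $\tilde T_l$ are independent sums of bounded independent terms, each sum having variance at least $cs$. For a small constant $c'$, the Berry–Esseen bound and (9) give $\mathbb P(\mu_l\ge c's)\ge1/2$ for each seen key. For unseen keys, (10) gives $\mu_l\ge c's$ always.

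Hence $\sum_l\mu_l\ge c'sM/4$ w.h.p., and the left side of (11) tends to zero. Letting $\tau\to\infty$ gives $\mathrm{err}\to1$. ∎

### Proof of Theorem 3

Let the last column of $Z$ be $\xi_i=(3+\sin\vartheta_i)/2$, with $\vartheta$ uniform on the $n$-torus. For a record $(y,x)$, let $f_{y,x}$ be the log-probability of $y$ given $x$, viewed as a function of $\vartheta$ or of $\xi$. For a data set $\mathcal H$, let $\ell_{\mathcal H}$ be the sum of these functions over its records. Gradients are taken in $\vartheta$.

**Derivative bounds.** Let $t$ be the last coordinate of $U$, and let $p_i\le C\rho$ be the inclusion probabilities. Taking posterior moments given $(y,x)$,

$$
\frac{\partial f}{\partial\xi_i}=\mathbb E[t(y_i-p_i)],
$$

$$
\frac{\partial^2f}{\partial\xi_i\partial\xi_{i'}}=\mathrm{Cov}\{t(y_i-p_i),\,t(y_{i'}-p_{i'})\}-\mathbf 1_{\{i=i'\}}\mathbb E[t^2p_i(1-p_i)].
$$

In either parametrization it follows that

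$$
|\partial_if|+|\partial_{ii}f|\le C(y_i+\rho),\qquad|\partial_{ii'}f|\le C(y_i+\rho)(y_{i'}+\rho)\quad(i\ne i').\tag{12}
$$

Suppose that the hyperlink has at most $Cs$ nodes. The log-likelihood is then $Cs$-Lipschitz in $t$, because the attributes do not involve $t$. Given the other coordinates of $U$, the posterior density of $t$ is therefore at most $Cs$. Its variance is at least $c/s^2$, and $\rho=o(s^{-2})$. Hence

$$
\frac{\partial^2f}{\partial\xi_i\partial\xi_{i'}}\ge c/s^2\qquad\text{if }i\ne i'\text{ and }y_i=y_{i'}=1.\tag{13}
$$

**A test.** Call a data set *regular* if all hyperlink sizes and degrees are at most $Cs$, and at most $\sqrt n$ nodes lie on short cycles. A short cycle is a cycle of length four or six in the incidence graph. A real sample has $O(s^6)$ short cycles in expectation, so it is regular w.h.p. Define

$$
\Phi(\mathcal H)=\|\nabla\ell_{\mathcal H}\|^2+2\operatorname{tr}\nabla^2\ell_{\mathcal H}.
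$$

By (12), replacing a record with hyperlink $e$ by one with hyperlink $e'$ changes $\Phi$ by at most $C(|e|+|e'|+s)(d_{\max}+s)$. Here $d_{\max}$ is the largest degree, and $\mathbb Ed_{\max}^4\le Cs^4$. The Efron–Stein inequality gives $\mathrm{Var}(\Phi\mid\vartheta)\le Cns^4$ for a real sample.

Accept a data set if it is regular and $\Phi$ lies within $s^3\sqrt n$ of its mean for a real sample given $\vartheta$. Both the training set $\mathcal H$ and the release $\tilde{\mathcal H}$ are accepted with probability at least $1-\mathrm{err}-o(1)$.

Put $F=\ell_{\tilde{\mathcal H}}-\ell_{\mathcal H}$ and $\mathcal LF=\operatorname{tr}\nabla^2F+\nabla\ell_{\mathcal H}^\top\nabla F$. When both data sets are accepted,

$$
\|\nabla F\|^2+2\mathcal LF=\Phi(\tilde{\mathcal H})-\Phi(\mathcal H)\le2s^3\sqrt n .
$$

Now condition on regular $\mathcal H$ and $\tilde{\mathcal H}$. The density of $\vartheta$ is proportional to $e^{\ell_{\mathcal H}}$. Integrating by parts twice on the torus gives Bochner's identity

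$$
\mathbb E(\mathcal LF)^2=\mathbb E\|\nabla^2F\|_F^2-\mathbb E[\nabla F^\top\nabla^2\ell_{\mathcal H}\nabla F].
$$

By (12), both Hessians have absolute row sums at most $Cs^2$, and $\|\nabla F\|^2\le Cns^2$. So the right side is at most $Cns^4$. By Chebyshev's inequality, with overall probability at least $1-\mathrm{err}-o(1)$, both data sets are regular and

$$
\|\nabla F\|^2\le4s^3\sqrt n.\tag{14}
$$

**From scores to pairs.** Keep the same conditioning. Call a node $i$ *changed* if some pair $\{i,i'\}$ is covered by a hyperlink in exactly one of the two data sets. By (12) and (13), $\partial^2F/\partial\xi_i\partial\xi_{i'}$ then has constant sign on $[1,2]^n$, and its magnitude is at least $c/s^2-Cs^2/n\ge c/(2s^2)$.

Given the other coordinates, the event $|\partial F/\partial\xi_i|\le s^{-6}$ therefore confines $\xi_{i'}$ to an interval of length $Cs^{-4}$. It confines $\vartheta_{i'}$ to a set of measure $Cs^{-2}$. By (12), every coordinate of $\vartheta$ has conditional density at most $Cs$. So this event has probability at most $C/s$, as does the event $|\cos\vartheta_i|\le s^{-2}$.

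By Markov's inequality, w.h.p. at least half of the changed nodes satisfy $|\partial F/\partial\vartheta_i|\ge s^{-8}/2$. Together with (14), this leaves at most $Cs^{19}\sqrt n$ changed nodes.

**From pairs to hyperlinks.** Discard each released hyperlink that contains a changed node or a node on a short cycle of either data set. At most $Cs^{20}\sqrt n$ are discarded.

Let $\tilde e$ be a remaining hyperlink with distinct nodes $i,i'$. Some training hyperlink $e$ contains both. Suppose that $i''\in\tilde e\setminus e$. Then the pairs $\{i,i''\}$ and $\{i',i''\}$ are covered by training hyperlinks other than $e$. This puts $i$ on a short cycle of $\mathcal H$, a contradiction. If $i''\in e\setminus\tilde e$, the same argument puts $i$ on a short cycle of $\tilde{\mathcal H}$. Hence $\tilde e=e$.

The probability bound is an average over $\vartheta$, so it holds for some $P\in\mathcal P'$. ∎
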